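# Quantifying information from many sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer receives news from several sellers over time. Her payments may be any function of the state and of the realized beliefs induced by the various parts of the news. States, dates, and signals are finite, no realization rules out a state, and signals may be arbitrarily correlated. We impose four requirements on expected payments: no seller gains by delaying or withholding news, silence is unpaid, the total is unchanged if one seller supplies all the news, and names do not matter. These hold if and only if there is a decision problem for each date such that every seller receives, in expectation, the sum over dates of his Shapley share of the value of the news. We assume no decision problem, coalitional game, additivity axiom, or continuity. We also characterize the schemes that satisfy only the first two or the first three requirements. With three or more sellers, the first two requirements and immunity to false names force all expected payments to be zero.

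*JEL classification:* C71, D82, D83
*Keywords:* value of information, Shapley value, markets for information

## 1 Introduction

Several sources bring a buyer news about the same question. How much of what she learns is due to each of them?

Frankel and Kamenica (2019) give an answer for one source. They call a measure of information *valid* if it is the ex post value of news in some decision problem. Among nonnegative payments that depend on the beliefs just before and after a disclosure, and that vanish when beliefs do not move, valid measures are exactly those that never reward delay.

With two sources this answer breaks down. A valid measure makes the expected *total* independent of the order of the news, but not its division. If two pieces of news are informative only together, the first to arrive earns nothing and the second earns everything. Each source wants to wait.

We therefore start from a much larger class of schemes. The buyer may compute what she would have believed had she heard any subset of the sellers, each up to any date. She may then pay any function of these beliefs and the state. For instance, she may reward sellers who agree, discount similar reports, or pay royalties on later discoveries. Throughout, states and signals are finite, no realization rules out a state, and the scheme must work for every correlation among the signals.

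Our main result is that four requirements reduce this class to one formula. Suppose that, in expectation, holding back news never pays, silence earns nothing, the total is unchanged when one seller supplies everything, and names are irrelevant. Then expected payments are those of the following procedure. The buyer fixes a decision problem for each date. At that date she reads everything disclosed so far, seller by seller in a uniformly random order, and pays each seller the ex post value of his news. Thus the requirements produce both the decision problems and the Shapley value.

Behind this result is a characterization of all schemes that satisfy the first two requirements. It also yields two impossibility results. Under the first three requirements, a buyer who refuses to pay for repetitions of old news cannot pay for anything that arrives after the first date. Under the first two alone, with at least three sellers, every scheme that pays anything in expectation can be exploited with false names. Finally, if silence is unpaid, replacing verifiable news with unverifiable reports leaves the attainable expected payments unchanged.

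The formula for a single date is not new. Conitzer (2009) proposed averaging scoring-rule payments over orders and proved that this is truthful. Shapley payments are widely used to value data (Agarwal et al. 2019, Ghorbani and Zou 2019), and Sim et al. (2026) prove truthfulness results for them. J. Chen et al. (2025) accumulate Shapley values across dates to encourage early participation. Our contribution is the converse.

The classical uniqueness theorems begin with a coalitional game and impose additivity or marginality (Shapley 1953, Young 1985, Weber 1988). The closest incentive-based result, due to Zheng et al. (2025), concerns rules that are assumed to be linear in a given game. Here no game is given. Ex post payments are automatically linear in public lotteries over environments, which is a relative of additivity (cf. Roth 1977). But they may depend on the entire joint distribution of all the coalitions' beliefs, and the main work is to remove that dependence. Delay caused by complementary signals is studied by Y. Chen et al. (2010) and Chen and Waggoner (2016). Ge et al. (2024) and Lim (2026) study incentives for early entry in a given coalitional game.

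## 2 Set-up

### 2.1 The informational environment

The state $\omega$ lies in a finite set $\Omega$ with at least two elements. Let $\Delta^\circ$ be the set of full-support beliefs, and fix a prior $q\in\Delta^\circ$. The sellers are $M=\{1,\dots,m\}$ and the dates are $1,\dots,T$.

An *environment* is a family $\alpha=(\alpha_{i,t})$ of finite-valued random variables, jointly distributed with $\omega$, such that the posterior given all of them always lies in $\Delta^\circ$. Seller $i$ discloses $\alpha_{i,t}$ at date $t$. He is *silent* if all his variables are constant.

A *node* is a vector $x\in\{0,\dots,T\}^M$, which says how far each seller's record is read. Let
$$\alpha_x=(\alpha_{i,t}:t\le x_i),\qquad p_x=\Pr(\omega=\cdot\mid\alpha_x).$$
Nodes are ordered coordinatewise, and $y<x$ means $y\le x$ and $y\ne x$. The *support* of $x$ is $\{i:x_i\ge1\}$. We write $x\setminus i$ for $x$ with its $i$th coordinate set to zero.

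The node $t_S$ equals $t$ on $S\subseteq M$ and zero elsewhere, and its belief is written $p^t_S$. The buyer's actual belief at date $t$ is $p^t_M$.

A *profile* $p$ is any assignment of beliefs in $\Delta^\circ$ to the nodes with $p_0=q$. Its restrictions are written $p_{\le x}$ and $p_{<x}$. The constant profile is $\bar q$.

### 2.2 Decision problems

A decision problem with an optimal action at every belief in $\Delta^\circ$ has a convex value function $V:\Delta^\circ\to\mathbb R$. Conversely, given a convex $V$ and a selection $\nabla V$ of subgradients, let the actions be beliefs $r\in\Delta^\circ$ and put
$$u(r,\omega)=V(r)+\nabla V(r)\cdot(\delta_\omega-r).\tag{1}$$
At belief $b$, action $b$ is optimal and yields $V(b)$ (Savage 1971). The ex post value of news that moves the belief from $r$ to $b$ is
$$d(b,r)=V(b)-V(r)-\nabla V(r)\cdot(b-r).$$

We call such a $d$ *valid*. This is Frankel and Kamenica's notion restricted to full-support beliefs, so $V$ may be unbounded near the boundary. Since beliefs form a martingale, $y\le x$ implies
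$$\mathbb E[d(p_x,p_y)]=\mathbb E[V(p_x)-V(p_y)].\tag{2}$$
This remains true if $d$ and $V$ are chosen as functions of $p_{\le y}$.

Adding an affine function to $V$ changes neither side of (2). Fix $|\Omega|$ affinely independent beliefs in $\Delta^\circ$, one of them $q$, and call a function *normalized* if it vanishes at all of them. We take all value functions to be normalized. A normalized affine function is zero.

### 2.3 Payment schemes

A *scheme* consists of arbitrary real-valued functions $f_i(p,\omega)$, one for each seller. Seller $i$ maximizes $\phi_i(\alpha)=\mathbb E[f_i(p,\omega)]$. Two schemes are *equivalent* if they give the same expected payments in every environment.

Seller $i$ *holds back* if he replaces each $\alpha_{i,t}$ by a function of $(\alpha_{i,1},\dots,\alpha_{i,t})$. This includes delaying, summarizing, and concealing news. Disclosures are verifiable, so beliefs are computed correctly in the resulting environment. Sellers do not see one another's disclosures.

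For $i\in B\subseteq M$, let $\alpha^{B\to i}$ be the environment in which $i$ discloses all the news of $B$ at the original dates and the rest of $B$ is silent.

**Example 1.** (Payment on arrival) Fix a valid $d$. Read disclosures in the order they arrive and pay $d$ for each change in belief, averaging over the ways to break ties.

Let $\beta$ be a binary signal with positive value under $d$. Suppose seller 1 holds an independent fair bit and seller 2 holds the sum of that bit and $\beta$ modulo 2. If both disclose at date 1, they split the value of $\beta$. Either can capture all of it by waiting until date 2.

## 3 Main results

### 3.1 The information supplied by each seller

We consider four properties, each required in every environment.

- **Incentive compatibility.** No seller raises his expected payment by holding back.
- **Null-information.** A silent seller's expected payment is zero.
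- **Combination-invariance.** For every $i$, $\sum_j\phi_j(\alpha)=\sum_j\phi_j(\alpha^{M\to i})$.
- **Anonymity.** Permuting the sellers' records permutes their expected payments.

Anonymity is a seller-by-seller version of Frankel and Kamenica's Order-invariance. Let $w_s=s!\,(m-s-1)!/m!$.

**Theorem 1.** *A scheme satisfies Incentive compatibility, Null-information, Combination-invariance, and Anonymity if and only if there are valid measures $d_1,\dots,d_T$ such that it is equivalent to the scheme*
$$f_i=\sum_{t=1}^T\ \sum_{S\subseteq M\setminus i}w_{|S|}\,d_t\big(p^t_{S\cup i},\,p^t_S\big).\tag{3}$$
*The normalized value functions $V_1,\dots,V_T$ of these measures are unique.*

Scheme (3) is nonnegative after every realization and does not require the buyer to observe the state. The proofs of this theorem and the next two are in Section 3.5.

### 3.2 All incentive compatible schemes

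Without the last two properties, a seller is still paid the value of his news in some collection of decision problems. Each problem may depend on the other sellers' news, but only on news that is read before his own.

**Theorem 2.** *A scheme satisfies Incentive compatibility and Null-information if and only if*
$$\phi_i=\sum_{x:\,x_i\ge1}\mathbb E\big[W_{i,x}(p_x\mid p)-W_{i,x}(p_{x\setminus i}\mid p)\big]\tag{4}$$
*for all $i$ and all environments, where each $W_{i,x}(\cdot\mid p)$ is a normalized convex function that depends on $p$ only through $p_{\le x\setminus i}$.*

By (2), each term of (4) is the expectation of a valid measure.

### 3.3 Dividing the total

Combination-invariance requires that all records be read up to a common date. It also requires that the decision problems used to reach a coalition add up to those used to leave it.

**Theorem 3.** *A scheme satisfies Incentive compatibility, Null-information, and Combination-invariance if and only if*
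$$\phi_i=\sum_{t=1}^T\sum_{S\subseteq M\setminus i}\mathbb E\big[W^t_{i,S}(p^t_{S\cup i}\mid p)-W^t_{i,S}(p^t_S\mid p)\big],\tag{5}$$
*where each $W^t_{i,S}(\cdot\mid p)$ is normalized, convex, and depends on $p$ only through $p_{\le t_S}$, and*
$$\sum_{i\in S}W^t_{i,S\setminus i}(\cdot\mid p)=\sum_{j\notin S}W^t_{j,S}(\cdot\mid p)\qquad\text{for all }t,\ p,\ \emptyset\ne S\subsetneq M.\tag{6}$$
*In that case the expected total is $\sum_t\mathbb E[V_t(p^t_M)]$, where $V_t=\sum_jW^t_{j,\emptyset}$.*

Condition (6) is the counterpart of Weber's (1988) efficiency condition for probabilistic values, with decision problems in place of numerical weights. It allows the order of reading to respond to the news. For example, the buyer may read seller 3 first and let his news determine whether 1 precedes 2. Theorem 1 shows that Anonymity eliminates this freedom.

### 3.4 Discussion

With one seller, Theorem 1 says that every incentive compatible contract on the path of beliefs that pays nothing for silence is equivalent to $\sum_t d_t(p^t_M,q)$. Frankel and Kamenica's Theorem 4 assumes an additive, time-independent form and identifies the payment pointwise. We derive additivity, permit concealment as well as delay, and identify payments in expectation.

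When $m,T\ge2$, none of the four properties is redundant. Payment on arrival violates only Incentive compatibility. Equal division of the total in (3) violates only Null-information. Paying each seller as if he were read last violates only Combination-invariance. Reading sellers in a fixed order violates only Anonymity.

The ex post perspective is essential. Let $T=1$, fix a nonzero normalized convex $V$, and put $v(S)=\mathbb E[V(p^1_S)]$. A buyer who could contract on distributions could pay
$$\sqrt{v(M)}\ \sum_{S\subseteq M\setminus i}w_{|S|}\Big(\sqrt{v(S\cup i)}-\sqrt{v(S)}\Big).$$
Both factors are nonnegative and weakly fall when $i$ holds back, and the other three properties also hold. For a lone seller this rule agrees with (3) for the value function $V$. But if $m=2$ and $4v(\{1\})=v(\{2\})=v(M)$, it gives seller 1 a quarter of the total, whereas (3) gives him an eighth.

Arbitrary correlation is essential too. Let $m=2$ and $T=1$, and take (3) with $d_1(b,r)=\|b-r\|^2$. Fix a state $\omega_0$, and let $h_i$ be the change in its probability caused by seller $i$'s news alone. In state $\omega_0$, transfer $\varepsilon(h_1h_2^2-h_1^2h_2)$ from seller 2 to seller 1. With conditionally independent signals, each seller's expected transfer is the expectation of a cubic in his own belief, with coefficients of order $\varepsilon$ that he cannot affect. For small $\varepsilon$, the quadratic term in (3) dominates its curvature. All four properties therefore hold on that narrower domain.

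### 3.5 Proof of Theorems 1–3

The proof first constructs environments in which a seller can change the belief at one node while leaving all the others fixed. This forces a convexity property at that node. Convexity then separates the belief at the node from all beliefs not below it.

Following Brooks et al. (2022), we work with signals indexed by a partial order. A *hierarchy* is a family of finite-valued random variables $(Z_x)$ such that $Z_0$ is constant, $Z_y$ is a function of $Z_x$ whenever $y\le x$, and the beliefs $p_x=\Pr(\omega=\cdot\mid Z_x)$ form a profile. Every environment gives a hierarchy $Z_x=\alpha_x$.

A hierarchy $Z'$ *coarsens $Z$ at $x$* if $Z'_x$ is a function of $Z_x$ and $Z'_y=Z_y$ for all $y\ne x$. The first lemma uses standard secret sharing (Ito et al. 1987).

**Lemma 1.** *Every hierarchy has the same distribution of $(p,\omega)$ as some environment. If $Z'$ coarsens $Z$ at $x$ and $x_i\ge1$, the environments can be chosen so that the one for $Z'$ results from the one for $Z$ when $i$ holds back.*

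*Proof.* For each $y\ne0$, code $Z_y$ as an element of a finite cyclic group. Split it into one share for each seller in the support of $y$. The shares are uniform subject to summing to the code, and fresh randomness is used for each $y$. Seller $j$ discloses his share at date $y_j$.

At node $z$, all the shares of $Z_y$ are available exactly when $y\le z$. The incomplete sets of shares are jointly independent of the state, the hierarchy, and the complete sets. Hence the belief at $z$ is $\Pr(\omega=\cdot\mid Z_z)$.

For the second claim, encode $Z'$ in this way and add $Z_x$ as a second secret at node $x$. This environment has the beliefs of $Z$. If $i$ omits his share of the second secret, it has the beliefs of $Z'$. ∎

A finitely supported measure on pairs $(p,\omega)$ is *calibrated at $y$* if the conditional distribution of $\omega$ given $p_{\le y}$ is $p_y$. This property is preserved by sums. A probability measure calibrated at every node defines a hierarchy $Z_y=p_{\le y}$ whose beliefs are $p$.

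The top-down construction in the next lemma resembles the proof of Theorem 1 in Conitzer (2009).

**Lemma 2.** *Any finitely supported measure on pairs $(p,\omega)$ can be made calibrated at every node by adding finitely many atoms. If it is already calibrated at all $y\ge x$, where $x\ne0$, the added atoms can be chosen with $p_x$ outside any given finite set.*

*Proof.* Treat the nodes in an order in which larger nodes come first. At node $y$, consider a value of $p_{\le y}$, and let $e\in\mathbb R^\Omega_+$ list its current mass in each state. Write $|e|$ for the sum of the entries. If $e$ is proportional to $p_y$, do nothing.

Otherwise choose $\Lambda$ so large that $e'=\Lambda p_y-e$ is strictly positive, and let
$$r=\frac{e'}{|e'|}=p_y+\frac{|e|\,p_y-e}{\Lambda-|e|}.$$
Take the profile that has the given value on nodes $z\le y$ and equals $r$ elsewhere. Add it with mass $e'(\omega)$ in state $\omega$. This calibrates the given value of $p_{\le y}$. The added measure is itself calibrated at every $z\not\le y$, so no node treated earlier is disturbed.

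Suppose the original measure is calibrated at all $y\ge x$. An addition made at a node that is not above $x$ disturbs none of these nodes, so no addition is ever made at them. Every added profile therefore has $p_x=r$. Distinct values of $\Lambda$ give distinct values of $r$, so a finite set can be avoided. ∎

Fix $x\ne0$. Write a profile as $(a,b,c)$, where $a=p_{<x}$, $b=p_x$, and $c=(p_y)_{y\not\le x}$. Let $\mathcal N_x$ be the set of finitely supported distributions $\nu$ of $(c,\omega)$ such that

- the marginal $\bar\nu$ of $\omega$ lies in $\Delta^\circ$; and
- for each $y>x$, the conditional distribution of $\omega$ given $(c_z)_{z\le y,\ z\not\le x}$ is $c_y$.

This set is convex. For each $r\in\Delta^\circ$ it contains the distribution $\eta_r$ under which $\omega\sim r$ and every coordinate of $c$ equals $r$.

Given a function $F(p,\omega)$, put
$$\Phi_a(\nu)=\mathbb E_\nu[F(a,\bar\nu,c,\omega)].$$
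Say that $F$ is *convex at $x$* if $\Phi_a$ is convex on $\mathcal N_x$ for every $a$.

**Lemma 3.** *Fix $a$, $\theta\in(0,1)$, and $\nu_1,\nu_2\in\mathcal N_x$. There are a hierarchy $Z$, a coarsening $Z'$ at $x$, and $\kappa>0$ such that, for every $F$,*
$$\mathbb E_Z[F]-\mathbb E_{Z'}[F]=\kappa\Big[\theta\Phi_a(\nu_1)+(1-\theta)\Phi_a(\nu_2)-\Phi_a\big(\theta\nu_1+(1-\theta)\nu_2\big)\Big].$$

*Proof.* If $\bar\nu_1=\bar\nu_2$, the bracket vanishes and we may take $Z'=Z$.

Otherwise, put mass $\theta$ on $p_{\le x}=(a,\bar\nu_1)$ with $(c,\omega)\sim\nu_1$. Put mass $1-\theta$ on $p_{\le x}=(a,\bar\nu_2)$ with $(c,\omega)\sim\nu_2$. This measure is calibrated at all $y\ge x$. Complete it by Lemma 2, using only atoms with $p_x\notin\{\bar\nu_1,\bar\nu_2\}$. Multiply by the constant $\kappa$ that makes it a probability measure, and let $Z_y=p_{\le y}$.

Obtain $Z'_x$ from $Z_x$ by merging the values $(a,\bar\nu_1)$ and $(a,\bar\nu_2)$. Since $Z'_x$ still determines $p_{<x}$, this gives a hierarchy. The only belief that changes is $p_x$, which becomes $\theta\bar\nu_1+(1-\theta)\bar\nu_2$ on the merged event. The formula follows. ∎

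The next lemma is the key step. Once $F$ is convex at $x$, the gain from using the correct belief at $x$ cannot depend on $c$.

**Lemma 4.** *If $F$ is convex at $x$, there is a function $g(b\mid a)$, convex in $b$, such that in every hierarchy*
$$\mathbb E[F(a,b,c,\omega)]=\mathbb E[F(a,q,c,\omega)]+\mathbb E[g(b\mid a)].\tag{7}$$

*Proof.* Fix $a$ and define the convex function
$$D(\nu)=\Phi_a(\nu)-\mathbb E_\nu[F(a,q,c,\omega)].$$
We claim that $D(\nu)$ depends only on $\bar\nu$. Let $\nu,\nu'\in\mathcal N_x$ have the same marginal $b$, and put $r(s)=q+s(b-q)$. Choose $\varepsilon>0$ and then $\theta\in(0,1)$ small enough that $r(s)$ and
$$\rho(s)=\frac{r(s)-\theta b}{1-\theta}$$
lie in $\Delta^\circ$ for $s\in[-\varepsilon,1+\varepsilon]$.

Let $\eta(s)$ interpolate affinely between $\eta_{\rho(-\varepsilon)}$ and $\eta_{\rho(1+\varepsilon)}$. Its marginal is $\rho(s)$. For $\tau\in[-1,1]$, set
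$$\zeta(s,\tau)=(1-\theta)\eta(s)+\theta\Big(\frac{1-\tau}2\,\nu+\frac{1+\tau}2\,\nu'\Big)\in\mathcal N_x.$$
This map is affine in $(s,\tau)$, and its marginal $r(s)$ does not depend on $\tau$. Hence
$$\Phi_a(\zeta(s,\tau))=A(s)+\tau C(s),\qquad C(s)=\tfrac\theta2\,(\mathbb E_{\nu'}-\mathbb E_\nu)\big[F(a,r(s),c,\omega)\big],$$
for some function $A$, and this expression is jointly convex. In particular $A$ is convex on $[-\varepsilon,1+\varepsilon]$, so it is continuous on $[0,1]$.

The point $(s,0)$ is the midpoint of $(s+h,\pm1)$ and $(s-h,\mp1)$. Convexity gives
$$|C(s+h)-C(s-h)|\le A(s+h)-2A(s)+A(s-h).$$
Take $h=1/(2N)$ and sum over $s=h,3h,\dots,1-h$. Adding the nonnegative second differences at $s=2h,4h,\dots,1-2h$ makes the right side telescope:
$$|C(1)-C(0)|\le\big[A(1)-A(1-h)\big]-\big[A(h)-A(0)\big].$$
Letting $N\to\infty$ gives $C(1)=C(0)$. Since $D(\nu')-D(\nu)=\frac2\theta\,(C(1)-C(0))$, the claim follows.

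Define $g(b\mid a)=D(\eta_b)$. Then $D(\nu)=g(\bar\nu\mid a)$ for all $\nu$. Applying convexity of $D$ to mixtures of $\eta_{b_1}$ and $\eta_{b_2}$ shows that $g(\cdot\mid a)$ is convex.

Finally, take any hierarchy and condition on a value of $Z_x$. This fixes $a$ and $b$. The conditional distribution of $(c,\omega)$ has marginal $b$. It lies in $\mathcal N_x$ because, for $y>x$, the variable $Z_y$ determines both $Z_x$ and $p_{\le y}$. Averaging the identity $D(\nu)=g(b\mid a)$ over the values of $Z_x$ gives (7). ∎

**Proposition 1.** *If a scheme satisfies Null-information and $f_i$ is convex at every $x$ with $x_i\ge1$, then $\phi_i$ has the form (4).*

*Proof.* Let $g_x$ be given by Lemma 4 for $f_i$ at $x$. Start with the hierarchy of an environment $\alpha$. List the nodes with $x_i\ge1$, smaller nodes first, and replace $\alpha_x$ by $\alpha_{x\setminus i}$ one node at a time.

When $x$ is reached, every $y<x$ already carries $\alpha_{y\setminus i}$, which is a function of $\alpha_{x\setminus i}$. Each step therefore produces a hierarchy. The first term on the right of (7) is unaffected by the step, so $\mathbb E[f_i]$ falls by
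$$\mathbb E\big[g_x(p_x\mid\hat a)-g_x(p_{x\setminus i}\mid\hat a)\big],\qquad \hat a=(p_{y\setminus i})_{y<x},$$
where $p$ is the original profile. Note that $\hat a$ is a function of $p_{\le x\setminus i}$.

The final hierarchy is that of $\alpha$ with $i$ silent, so its expected payment to $i$ is zero. Sum the steps and let $W_{i,x}(\cdot\mid p)$ be the normalization of $g_x(\cdot\mid\hat a)$. Normalizing changes no expectation, since $\mathbb E[p_x\mid\alpha_{x\setminus i}]=p_{x\setminus i}$. ∎

**Proof of Theorem 2.** By Lemmas 1 and 3, Incentive compatibility makes $f_i$ convex at every $x$ with $x_i\ge1$. Proposition 1 gives (4).

Conversely, (4) vanishes when $i$ is silent. If $i$ holds back and produces $\alpha'$, then $p_{\le x\setminus i}$ is unchanged and is a function of $\alpha'_x$. The belief $p_x$ is replaced by $\mathbb E[p_x\mid\alpha'_x]$. By Jensen's inequality, no term of (4) rises. ∎

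**Proof of Theorem 3.** Suppose (5) and (6) hold. Summing (6) over all coalitions of each size shows that $\sum_iW^t_{i,M\setminus i}=\sum_jW^t_{j,\emptyset}=V_t$. In the sum of (5) over sellers, the terms evaluated at $p^t_S$ cancel for every nonempty proper $S$. What remains is $\sum_t\mathbb E[V_t(p^t_M)]$, which gives Combination-invariance. The other two properties follow from Theorem 2.

Conversely, suppose the three properties hold, and take the representation (4). In $\alpha^{M\to1}$, the belief at $x$ is $p_M^{x_1}$, which equals $q$ when $x_1=0$. Combination-invariance and Null-information therefore give
$$\sum_i\phi_i(\alpha)=\sum_t\mathbb E[V_t(p_M^t)],\qquad V_t:=\sum_{x:\,x_1=t}W_{1,x}(\cdot\mid\bar q).\tag{8}$$

For $x\ne0$, define the inflow $I_x=\sum_{i:\,x_i\ge1}W_{i,x}$. If $x$ does not have full support, define the outflow $O_x$ as the sum of $W_{j,y}$ over all pairs $(j,y)$ with $y_j\ge1$ and $y\setminus j=x$. If $x$ has full support, let $O_x=V_t$ when $x=t_M$ and $O_x=0$ otherwise. By (4), (8), and Lemma 1, every hierarchy satisfies
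$$\mathbb E\sum_{x\ne0}\big[I_x(p_x\mid p)-O_x(p_x\mid p)\big]=0.\tag{9}$$

Call the size of the support of $x$ its *level*, and call the nodes $t_S$ *synchronous*. We prove the following by downward induction on $k=m,\dots,1$.

1. $I_x=O_x$ for all $x$ of level $k$.
2. $W_{i,x}=0$ for all $x$ of level $k$ that are not synchronous.
3. $\sum_{|S|=k}I_{t_S}=V_t$ for every $t$.

Assume these hold above level $k$. At level $k$, we then have $O_x=0$ unless $x$ is synchronous, and
$$\sum_{|S|=k}O_{t_S}(\cdot\mid p)=V_t.\tag{10}$$
For $k=m$ these facts hold by definition. For $k<m$ they follow from statements 2 and 3 at level $k+1$.

The function $O_{t_S}$ depends on $p$ only through $p_{\le t_S}$. The level-$k$ coordinates among these have support $S$, and no other summand of (10) depends on them. Since the sum does not depend on $p$, neither does $O_{t_S}$ depend on those coordinates. Inflows at level $k$ also depend only on coordinates of lower level.

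Now fix $x$ of level $k$. The terms of (9) above level $k$ vanish, so $p_x$ enters (9) only as the first argument of $K=I_x-O_x$. Moreover, $K(\cdot\mid p)$ depends only on $a=p_{<x}$. Apply Lemma 3 to the integrand of (9), with $\nu_1=\eta_{b_1}$ and $\nu_2=\eta_{b_2}$. Both expectations are zero, so
$$K(\theta b_1+(1-\theta)b_2\mid a)=\theta K(b_1\mid a)+(1-\theta)K(b_2\mid a)$$
for all $a,b_1,b_2,\theta$. Thus $K(\cdot\mid a)$ is affine and normalized, hence zero. This proves statement 1, and (10) gives statement 3.

If $x$ is not synchronous, the convex functions $W_{i,x}$ sum to zero. Each is then also concave, hence affine, hence zero. This proves statement 2.

Set $W^t_{i,S}=W_{i,t_{S\cup i}}$. Statement 2 turns (4) into (5), and statement 1 gives (6). ∎

**Proof of Theorem 1.** The choice $W^t_{i,S}=w_{|S|}V_t$ satisfies (6), because $s\,w_{s-1}=(m-s)\,w_s$. By (2) and Theorem 3, scheme (3) has the first three properties. It is plainly anonymous.

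Conversely, suppose all four properties hold, and take a representation from Theorem 3. For a permutation $\sigma$, let $\sigma p$ be the profile obtained by renaming each seller $i$ as $\sigma i$. By Anonymity, the functions $W^t_{\sigma i,\sigma S}(\cdot\mid\sigma p)$ give another such representation. Averaging over $\sigma$, we may assume
$$W^t_{\sigma i,\sigma S}(\cdot\mid\sigma p)=W^t_{i,S}(\cdot\mid p)\qquad\text{for all }\sigma.$$

If $j,j'\notin S$, exchanging them fixes $S$ and every node below $t_S$. Hence $W^t_{j,S}=W^t_{j',S}$. For $S=\emptyset$ this gives $W^t_{j,\emptyset}=V_t/m=w_0V_t$. If the functions for coalitions of size $s-1$ all equal $w_{s-1}V_t$, then for $|S|=s<m$ condition (6) gives
$$W^t_{j,S}=\frac{s\,w_{s-1}}{m-s}\,V_t=w_sV_t.$$
By induction and (2), the scheme is equivalent to (3).

For uniqueness, a lone seller who discloses at date $t$ a signal with posterior $b$ earns $\sum_{\tau\ge t}\mathbb E[V_\tau(b)]$. A function whose expectation vanishes for every signal is affine, since splitting any posterior in two leaves that expectation unchanged. Thus each normalized sum $\sum_{\tau\ge t}V_\tau$ is determined, and so is each $V_t$. ∎

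## 4 Priority and false names

Journals credit the first report of a finding, and prediction markets fix the terms of a trade when it occurs. Theorem 3 shows that either practice conflicts with prompt disclosure.

**Corollary 1.** *Let $m\ge2$, and let a scheme satisfy Incentive compatibility, Null-information, and Combination-invariance. Suppose that either*

*(a) a seller who only repeats another seller's earlier disclosure always has expected payment zero, or*

*(b) no seller's expected payment is affected by what others disclose after his own last disclosure.*

*Then $V_t=0$ for all $t\ge2$, so the expected total depends only on the news disclosed at date 1.*

A different concern is that one seller may pose as several. Call a scheme *false-name-proof* if, in every environment,
$$\sum_{j\in B}\phi_j(\alpha)\le\phi_i(\alpha^{B\to i})\qquad\text{for all }i\in B\subseteq M.$$
For $m\le2$, scheme (3) has this property. For larger $m$, one might hope to obtain it by penalizing similar reports or by giving up Anonymity and Combination-invariance. No scheme in our class achieves this while paying anything.

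**Theorem 4.** *Let $m\ge3$. If a false-name-proof scheme satisfies Incentive compatibility and Null-information, then every expected payment is zero.*

Theorem 2 reduces the question to numerical weights on marginal contributions. The rest of the argument parallels results on collusion in coalitional games (Haller 1994, van den Brink 2012). Deterring both duplication and splitting into halves forces the weights to be equal. A seller then gains by creating three identities, any two of which can reconstruct his news. Both proofs are in the Appendix.

## 5 Unverifiable news

Suppose now that sellers can lie. The buyer knows the environment, computes the profile as though the reports were true, and eventually observes the state.

A *lie* by seller $i$ replaces each $\alpha_{i,t}$ by a function of $(\alpha_{i,1},\dots,\alpha_{i,t})$, in such a way that the full vector of reports always remains in the support of $\alpha$. We thus ask the scheme to deter only lies that cannot be detected. A scheme is *truthful* if no lie raises a seller's expected payment in any environment when the others report honestly.

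**Theorem 5.** *Among schemes that satisfy Null-information, every truthful scheme is incentive compatible, and every incentive compatible scheme is equivalent to a truthful one.*

In particular, a truthful scheme that satisfies Null-information, Combination-invariance, and Anonymity is equivalent to (3). For $T=1$, it therefore has the expected payments of Conitzer's Shapley mechanism for some weakly proper scoring rule.

## 6 Appendix

**Proof of Corollary 1.** Fix $i$, $t\ge2$, and a signal $\beta$ with posterior $b\in\Delta^\circ$. Let a seller $j\ne i$ disclose $\beta$ at date 1, let $i$ repeat it at date $t$, and let the others be silent.

Under (a), $\phi_i=0$. Under (b), the repetition changes neither $\phi_j$ nor, by Theorem 3, the total. So again $\phi_i=0$.

Every term of (5) is nonnegative, so $\mathbb E[W^t_{i,\emptyset}(b)]=0$. Since $\beta$ is arbitrary, $W^t_{i,\emptyset}$ is affine and hence zero. Summing over $i$ gives $V_t=0$. ∎

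**Proof of Theorem 4.** Fix a signal $\beta$ with posterior $b\in\Delta^\circ$. Let $\mathcal A$ be an upward-closed family of nonempty subsets of $\{1,2,3\}$. For each set in $\mathcal A$, split $\beta$ among its members as in Lemma 1. All shares are disclosed at date 1, and the other sellers are silent. The belief at a node is $b$ if its support contains a member of $\mathcal A$, and $q$ otherwise.

A term of (4) can be nonzero only if $\beta$ is known at $x$ but not at $x\setminus i$. All beliefs in $p_{\le x\setminus i}$ then equal $q$. Hence, for $i\in\{1,2,3\}$,
$$\phi_i=\sum_{S\subseteq\{1,2,3\}\setminus i:\ S\notin\mathcal A,\ S\cup i\in\mathcal A}\lambda_{i,S}.$$
Here $\lambda_{i,S}\ge0$ is the sum of $\mathbb E[W_{i,x}(b\mid\bar q)]$ over the nodes whose support meets $\{1,2,3\}$ in exactly $S\cup i$. It does not depend on $\mathcal A$.

Let $\{i,j,k\}=\{1,2,3\}$ and $C\in\{\emptyset,\{k\}\}$. We describe each family by the condition under which $\beta$ is known.

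First use "($i$ and $j$) or $k$" when $C=\emptyset$, and "$i$ and $j$ and $k$" when $C=\{k\}$. Merging $\{i,j\}$ into $i$ gives
$$\lambda_{i,C\cup j}+\lambda_{j,C\cup i}\le\lambda_{i,C}+\lambda_{i,C\cup j}.$$
Next use "$i$ or $j$ or $k$" when $C=\emptyset$, and "($i$ or $j$) and $k$" when $C=\{k\}$. Merging $\{i,j\}$ into $j$ gives
$$\lambda_{i,C}+\lambda_{j,C}\le\lambda_{j,C}+\lambda_{j,C\cup i}.$$

Together these yield $\lambda_{j,C\cup i}=\lambda_{i,C}$. Thus $\lambda_{j,\{i,k\}}=\lambda_{i,\{k\}}=\lambda_{k,\emptyset}$. Exchanging $i$ and $k$ shows that this also equals $\lambda_{i,\emptyset}$. All the weights therefore have a common value $\lambda$.

Let $\mathcal A$ consist of the sets with at least two members. The three sellers earn $6\lambda$ in total, while seller 1 would earn $4\lambda$ holding all their news. Hence $\lambda=0$.

Since $\beta$ is arbitrary, seller 1 earns zero whenever he alone discloses and does so at date 1. By Incentive compatibility, he earns at most zero on any other schedule. False-name-proofness with $B=M$ then gives $\sum_j\phi_j\le0$ in every environment. Each $\phi_j$ is nonnegative by (4), so all are zero. ∎

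**Proof of Theorem 5.** Suppose the scheme is incentive compatible. Obtain $u_{i,x}$ from $W_{i,x}$ by (1), choosing subgradients as functions of $p_{\le x\setminus i}$. Pay seller $i$
$$\sum_{x:\,x_i\ge1}\big[u_{i,x}(p_x,\omega\mid p)-u_{i,x}(p_{x\setminus i},\omega\mid p)\big].$$
This has expectation (4). In the term for $x$, a lie changes only the action $p_x$, replacing it by some function of $\alpha_x$. Since $p_x$ is optimal given $\alpha_x$, the scheme is truthful.

Conversely, suppose the scheme is truthful. Fix $x$ with $x_i\ge1$, a value $a$, a distribution $\nu\in\mathcal N_x$ with marginal $b$, and a belief $b'\ne b$ in $\Delta^\circ$. Let $J$ be the involution on profiles that exchanges $p_x=b$ and $p_x=b'$ when $p_{<x}=a$, and changes nothing else.

By Lemma 2, there is a probability measure $\mu$, calibrated at every node, under which $p_{\le x}=(a,b)$ has probability $\kappa>0$, $(c,\omega)\sim\nu$ on that event, and $p_{\le x}=(a,b')$ never occurs. The same lemma gives a probability measure $\mu'$, calibrated at every node, under which $J(p)$ has positive probability whenever $p$ does under $\mu$.

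Toss a fair coin $\xi$. If $\xi=0$, draw $(p,\omega)$ from $\mu$ and set $\tilde p=p$. If $\xi=1$, draw it from $\mu'$ and set $\tilde p=J(p)$. For each $y\ne0$, share $\tilde p_y$ at node $y$ as in Lemma 1, using the same code for both outcomes of the coin. Give $\xi$ to seller $i$ at date $x_i$.

Up to independent noise, a node $z\ge x$ learns $(\xi,p_{\le z})$. Any other node learns $p_{\le z}$, with or without $\xi$. Since both $\mu$ and $\mu'$ are calibrated, the profile of this environment is $p$.

Let $i$ always report $\xi=1$ and report his shares honestly. By the choice of $\mu'$, the reports remain in the support. When $\xi=0$, the buyer now computes $J(p)$ instead of $p$. Truthfulness therefore requires
$$\tfrac\kappa2\Big(\mathbb E_\nu[f_i(a,b',c,\omega)]-\mathbb E_\nu[f_i(a,b,c,\omega)]\Big)\le0.$$

It follows that $\Phi_a(\nu)=\max_{b'}\mathbb E_\nu[f_i(a,b',c,\omega)]$. This is a maximum of linear functions of $\nu$, so $f_i$ is convex at $x$. Proposition 1 and Theorem 2 give Incentive compatibility. ∎
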